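# How Much of the Sample Is Needed to Match the Good-Turing Estimator for the Missing Mass

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ohannessian and Dahleh showed that an estimator which ignores the sample cannot match the $O(1/n)$ bias of the Good-Turing estimator on all distributions with accrual rate below one. We determine how much of the sample must be read. Fix an accrual rate $\rho\in(0,1)$, and estimate the missing mass of $n$ observations from the first $m$. For estimators with values in $[0,1]$, bias $O(1/n)$ on all distributions of rate $\rho$ has a sharp threshold at $m/n=1/3$, whatever $\rho$ is. For estimators with values in $[-1,1]$, this bias together with concentration has a sharp threshold at $m/n=(1-\rho)/(2-\rho)$. If arbitrarily large values are allowed, bias $O(1/n)$ uniformly over accrual functions $F(x)\le 3x^\rho$ has a sharp threshold at $m=\sqrt{(1-\rho)n\log n}$. These follow from thresholds for every bias order $n^{-r}$ with $\rho<r<1+\rho$. The behavior exactly at the thresholds is left open.**

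## I. INTRODUCTION

Consider a distribution $\mathbb P=(p_1,p_2,\dots)$ on the positive integers, and independent draws $X_1,X_2,\dots$ from it.

**Definition.** The missing mass and its mean are
$$M_n=\sum_i p_i\mathbf 1_{i\notin\{X_1,\dots,X_n\}},\qquad \mu_n=\mu_n(\mathbb P)=\sum_i g(p_i),$$
where $g(p)=p(1-p)^n$.

We ask how many of the $n$ observations are needed to estimate $M_n$ to a given standard.

### A. Estimator Performance

We use the two criteria of Ohannessian and Dahleh [1], and add a third.

**Definition.** An estimator $\hat M_n$ has *bias of order* $n^{-r}$ if $|\mathbf E[\hat M_n]-\mu_n|=O(n^{-r})$. It has *error of order* $n^{-s}$ if $\mathbf E|\hat M_n-M_n|=O(n^{-s})$. It *concentrates above* $M_n$ if there are $a,b>0$ such that, for all $n$ and $\epsilon>0$,
$$\mathbb P\{M_n-\hat M_n>\epsilon\}\le a e^{-b\epsilon^2n}.$$
It *concentrates around* $M_n$ if the same holds for $|M_n-\hat M_n|$.

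Constants may depend on $\mathbb P$ unless we say that a bound is uniform.

### B. The Good-Turing Estimator

The Good-Turing estimator $G_n$ [2] is the number of symbols seen once, divided by $n$. Its bias is at most $1/n$. McAllester and Schapire [3] and McAllester and Ortiz [4] studied concentration. We will use the result of [4] that, for universal $a,b>0$,
$$\mathbb P\{|M_n-\mu_n|>\epsilon\}\le ae^{-b\epsilon^2n}.\tag{1}$$
Since $G_n$ has bounded differences, it follows that $G_n$ concentrates around $M_n$.

Later work sharpened the bounds on $\mu_n$ [5], established concentration under regular variation [6], [7], and reduced the bias by using all frequency counts [8]. The estimator is rate optimal under second-order regular variation [9], and minimax to first order in mean squared error [10]. These works let the estimator read the whole sample.

### C. Estimators with a Budget

**Definition.** An estimator has *budget* $m_n\le n$ if each $\hat M_n$ is a bounded real function of $X_1,\dots,X_{m_n}$. The bound may grow arbitrarily with $n$. The estimator is *polynomially bounded* if $|\hat M_n|\le n^A$ for some $A$ and all $n\ge2$.

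Budget zero gives the trivial estimators of [1]. Theorem 2 of that paper says that a trivial estimator has bias of order $n^{-r}$ on all distributions with lower accrual rate above $r$. It also says that each trivial estimator fails on some distribution with upper accrual rate below $r$. The rate of the failing distribution is not prescribed, and positive budgets are not considered.

### D. Overview of Results

We replace that converse by thresholds on the budget, for each accrual rate $\rho\in(0,1)$ and each $r\in(\rho,1+\rho)$. For $r=1$ they are as follows.

| Values of $\hat M_n$ | Requirement | Threshold for $m_n$ |
|---|---|---|
| $[0,1]$ | bias $O(1/n)$ at accrual rate $\rho$ | $n/3$ |
| $[-1,1]$ | bias $O(1/n)$ and concentration at accrual rate $\rho$ | $\frac{1-\rho}{2-\rho}\,n$ |
| arbitrary | bias $O(1/n)$, uniformly over $F(x)\le3x^\rho$ | $\sqrt{(1-\rho)\,n\log n}$ |

Below either of the first two thresholds, each estimator fails on a single fixed distribution with $F(x)\sim cx^\rho$.

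The closest work concerns predicting the number of unseen species, studied by Good and Toulmin [11] and by Orlitsky, Suresh and Wu [12]. Polyanskiy and Wu [13] showed that extrapolating from $m=\gamma n$ to $n$ observations has normalized minimax error $m^{-\min(\gamma,1/2)}$, up to logarithms. Eriksson [14] improved the logarithms. Favaro and Naulet [15] extrapolate much further under a second-order tail condition, which we do not assume.

Those are bounds on worst-case risk, with no separate constraint on bias. The exponent of [13] corresponds formally to $\rho=0$ and $s=r$ in our Theorem 1. The thresholds in the table arise when the bias is controlled separately from the error.

Several tools are borrowed. The exponents in Lemma 4, and the role of the function $e^{-L/w}$, come from the three-lines analysis of [13]. We implement them with a Carleman formula [16]. Bounding a difference of means through a likelihood ratio follows Brown and Low [17]. Truncating the Chebyshev expansion of a monomial is due to Newman and Rivlin [18]. Polynomial estimators and moment-matching priors are used as in Wu and Yang [19].

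Section II recalls accrual rates, Section III proves the thresholds, and Section IV concludes.

## II. ACCRUAL FUNCTION AND RATES

**Definition** ([1]). The accrual function is $F(x)=\sum_{p_i\le x}p_i$. The lower and upper accrual rates $\underline\rho,\overline\rho$ are the lower and upper limits of $\log F(x)/\log x$ as $x\to0$. Their common value, if they agree, is the accrual rate.

By [1, Theorem 1], an accrual rate $\rho\in(0,\infty)$ gives $\mu_n=n^{-\rho+o(1)}$. Since $F(p_i)\ge p_i$, every distribution with infinite support has $\underline\rho\le1$. From now on we fix
$$0<\rho<1,\qquad \rho<r<1+\rho .$$
Let $\mathcal R_\rho$ be the set of distributions with $F(x)\sim cx^\rho$ as $x\to 0$, for some $c>0$. Let $\mathcal U_\rho$ be the set with $F(x)\le3x^\rho$ on $(0,1]$. We call a sequence *negligible* if it is $O(n^{-A})$ for every $A$.

**Lemma 1.** *Let $D_n=\sum_i\min(1,np_i)$. Then*
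$$\mu_n\le \frac{D_n}{n},\qquad \operatorname{Var}M_n\le\frac{D_n}{n^2},\qquad \Big|\mu_n-\sum_ip_ie^{-np_i}\Big|\le\frac{2D_n}{n^2}.$$
*If $F(x)\le Cx^\rho$ on $(0,1]$, then $D_n\le Cn^{1-\rho}/(1-\rho)$. If $\underline\rho\ge\rho$, then $D_n\le n^{1-\rho+o(1)}$.*

*Proof.* The indicators defining $M_n$ have nonpositive covariances, so $\operatorname{Var}M_n\le\sum p_i^2e^{-np_i}$. Also $0\le e^{-np}-(1-p)^n\le np^2e^{-np}$. The three inequalities follow because $ye^{-y}$, $y^2e^{-y}$ and $y^3e^{-y}/2$ are at most $\min(1,y)$.

Next, $D_n=\int_{1/n}^\infty F(x)x^{-2}\,dx$, which gives the first bound on $D_n$. For the second, apply the first with every exponent below $\rho$. □

## III. DISTRIBUTION DEPENDENCE

### A. Behavior of $\mathbf E[M_n]$ under Perturbation

Both converses add many rare symbols to a fixed distribution. Let $\sigma$ satisfy $\rho<\sigma<\min(1,r)$, and note that $r-\sigma<1$. For a vector $v$, write $|v|=\sum|v_i|$ and $\|v\|=\sum|v_i|^{1-\sigma}$.

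The first lemma turns guarantees for individual distributions into a uniform guarantee.

**Lemma 2.** *Let $\Phi_n$ be $\ell^1$-continuous functions of a distribution, with $\sup_n\Phi_n(\mathbb P)<\infty$ for each $\mathbb P\in\mathcal R_\rho$. Then there are a distribution $\mathbb P^*$, an infinite set $\mathcal J$ with $\mathbb P^*(\mathcal J)=0$, and constants $C$ and $\delta\in(0,1/2)$ such that*
$$\Phi_n\big((1-|v|)\mathbb P^*+v\big)\le C$$
*for all $n$ and all $v\ge0$ supported on $\mathcal J$ with $\|v\|\le\delta$.*

*Proof.* Let $\mathbb Q$ give the $l$-th odd symbol a mass proportional to $l^{-1/(1-\rho)}$, so that $\mathbb Q\in\mathcal R_\rho$. Let $\mathcal K$ be the set of $v\ge0$ supported on the even symbols with $\|v\|\le1/2$. It is complete in the metric $\|v-v'\|$.

The map $v\mapsto\mathbb Q_v=(1-|v|)\mathbb Q+v$ is continuous from $\mathcal K$ into $\ell^1$. It takes values in $\mathcal R_\rho$, because $\sum_{v_i\le x}v_i\le x^\sigma\|v\|=o(x^\rho)$. Hence the closed sets $\{v:\sup_n\Phi_n(\mathbb Q_v)\le C\}$, $C=1,2,\dots$, cover $\mathcal K$.

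By Baire's theorem, one of these sets contains a ball of $\mathcal K$. By density, we may center the ball at a finitely supported $v^*$ with $\|v^*\|<1/2$. Take $\mathbb P^*=\mathbb Q_{v^*}$, and let $\mathcal J$ consist of the even symbols outside the support of $v^*$. Then $(1-|v|)\mathbb P^*+v=\mathbb Q_w$ with $w=(1-|v|)v^*+v$, and $\|w-v^*\|\le2\|v\|$. A small enough $\delta$ keeps $w$ in the ball. □

Set
$$\tau=\frac{(\log n)^2}{n},\qquad k=\Big\lfloor\frac{n^{1-\sigma}}{(\log n)^3}\Big\rfloor .$$
Every $u\in[0,\tau]^k$ then has $\|u\|\le1/\log n$. Given $\mathbb P^*=(p_l^*)$, place the coordinates of $u$ on $k$ symbols outside its support, and define
$$\mathbb P^u=\big(1-|u|\varphi(|u|)\big)\mathbb P^*+\varphi(|u|)\,u .$$
Here either $\varphi\equiv1$ or $\varphi(y)=(1-e^{-y})/y$.

Given probability measures $\pi_0,\pi_1$ on $[0,\tau]$, let $\mathbf E_j$ denote expectation when $u$ has law $\pi_j^{\otimes k}$ and the sample is drawn from $\mathbb P^u$. Write $\nu=\pi_0-\pi_1$.

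**Lemma 3.** *Changing one coordinate of $u\in[0,\tau]^k$ changes $\mu_n(\mathbb P^u)$ by $O(\tau)$. Moreover, suppose that for constants $c>0$ and $\kappa<1$,*
$$\int x\,d\nu=O(\tau^2),\qquad \int xe^{-nzx}\,d\nu\ge cn^{-1-\kappa}\quad\text{for all }z\in[\varphi(k\tau),1].\tag{2}$$
*Then $\mathbf E_0[\mu_n(\mathbb P^u)]-\mathbf E_1[\mu_n(\mathbb P^u)]\ge n^{-\sigma-\kappa+o(1)}$.*

*Proof.* Fix all coordinates except $x=u_i$, and let $y$ be their sum. Then $\mu_n(\mathbb P^u)=g(\varphi(y+x)x)+R(y+x)$, where
$$R(t)=\sum_l g\big((1-t\varphi(t))p^*_l\big)+\sum_{j\ne i}g\big(\varphi(t)u_j\big).$$
Direct differentiation gives $|g'|\le1$ and $|pg''(p)|\le C$ for $n\ge3$. Thus the first two derivatives of $\theta\mapsto g(\theta p)$ on $[1/2,1]$ are $O(p)$. Summing, we find that $R'$ and $R''$ are bounded on $[0,1/2]$ by absolute constants.

Also $g(\varphi(y+x)x)=g(\varphi(y)x)+O(x^2)$ and $g(p)=pe^{-np}+O(p^2)$. With $z=\varphi(y)$, we obtain
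$$\mu_n(\mathbb P^u)=zxe^{-nzx}+R(y)+R'(y)x+O(\tau^2).$$
This proves the first claim. For the second, change the coordinate laws from $\pi_0$ to $\pi_1$ one at a time. Since $\tau^2=n^{-2+o(1)}$ and $\kappa<1$, each of the $k$ steps lowers the mean by at least $c'n^{-1-\kappa}$. □

We obtain $\pi_0,\pi_1$ by tilting. Let $\omega$ be a probability measure, and let $|\psi|\le1$ have $\omega$-mean $\bar\psi$. Then $\omega_\psi=(1+(\psi-\bar\psi)/2)\,\omega$ is a probability measure with $\omega_\psi\le2\omega$, and
$$\int f\,d(\omega-\omega_\psi)=-\tfrac12\operatorname{Cov}_\omega(f,\psi).\tag{3}$$

### B. Matching the Performance of $G_n$

The next lemma supplies the estimator. Let $Y_\lambda$ be Poisson with mean $\lambda$.

**Lemma 4.** *For each $t>2$ there is $C$ such that, for every $L\ge1$, some real sequence $\alpha$ with $\alpha(0)=0$ satisfies, for all $j\ge0$ and $\lambda\ge0$,*
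$$|\alpha(j)|\le CLe^{L(1/2-1/t)},\qquad \big|\mathbf E[\alpha(Y_\lambda)]-\lambda e^{-t\lambda}\big|\le CLe^{-L/t}\min(1,\lambda).$$

*Proof.* The region $\Omega=\{w:0<\operatorname{Re}(1/w)<1/2\}$ contains $t$. Its boundary consists of the imaginary axis and the circle $\Gamma=\{|w-1|=1\}$. Put
$$h(w)=\Big(\frac wt\Big)^2\Big(\frac{1+t}{1+w}\Big)^3\frac{e^{L(1/w-1/t)}}{w-t}.$$
The only pole of $h$ in $\Omega$ is at $t$. It is simple with residue $1$, so $e^{-\lambda w}h'(w)$ has residue $\lambda e^{-t\lambda}$ there.

On $\overline\Omega\setminus\{0\}$, outside a fixed neighborhood of $t$, we have
$$|h'(w)|\le CL\,e^{L(\operatorname{Re}(1/w)-1/t)}(1+|w|)^{-3}.$$
Also $|e^{-\lambda w}|\le1$ on $\overline\Omega$. Small arcs around $0$ and large arcs therefore contribute nothing in the limit, and
$$\lambda e^{-t\lambda}=\frac1{2\pi i}\int_{\partial\Omega}e^{-\lambda w}h'(w)\,dw .$$
With the same orientation, define
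$$\alpha(j)=\operatorname{Re}\frac1{2\pi i}\int_\Gamma(1-w)^jh'(w)\,dw .$$
On $\Gamma$ we have $|1-w|=1$ and $\operatorname{Re}(1/w)=1/2$, which gives the first bound.

Since $h\to0$ at $0$ and $\infty$ within $\overline\Omega$, the integrals of $h'$ over $\Gamma$ and over the axis both vanish. In particular, $\alpha(0)=0$. Using $\mathbf E[(1-w)^{Y_\lambda}]=e^{-\lambda w}$, we get
$$\lambda e^{-t\lambda}-\mathbf E[\alpha(Y_\lambda)]=\operatorname{Re}\frac1{2\pi i}\int_{i\mathbb R}(e^{-\lambda w}-1)h'(w)\,dw .$$
On the axis, $\operatorname{Re}(1/w)=0$ and $|e^{-\lambda w}-1|\le2\min(1,\lambda)(1+|w|)$. The second bound follows. □

**Theorem 1.** *Let $0<\rho<1$, $\rho<r<1+\rho$, $0<s\le r$ and $s<(1+\rho)/2$. Set*
$$\gamma^*=\frac{r-\rho}{2(r-s)+1-\rho}.$$
*If $\liminf m_n/n>\gamma^*$, then some estimator with budget $m_n$ and values in $[-1,1]$ has bias of order $n^{-r}$ and error of order $n^{-s}$ for every distribution with $\underline\rho\ge\rho$.*

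*Conversely, if $\liminf m_n/n<\gamma^*$, then every polynomially bounded estimator with budget $m_n$ violates at least one of these two bounds for some distribution in $\mathcal R_\rho$.*

*Proof.* Note that $\gamma^*<1/2$, and that for $\gamma>0$,
$$\gamma>\gamma^*\iff\frac{r-\rho}{2\gamma}<r-s+\frac{1-\rho}2 .\tag{4}$$

*Forward statement.* Choose $\gamma>\gamma^*$ below both $1/2$ and $\liminf m_n/n$. By (4), there are $\ell>0$ and $s'>s$ with
$$\rho+\ell\gamma>r,\qquad \frac{1+\rho}2-\ell\Big(\frac12-\gamma\Big)>s'.\tag{5}$$
Let $N$ be Poisson with mean $\gamma n$, independent of the source. The counts $N_i$ of the symbols in $X_1,\dots,X_N$ are independent and Poisson with means $\gamma np_i$. Take $\alpha$ from Lemma 4 with $t=1/\gamma$ and $L=\ell\log n$, and set
$$S=\frac1{\gamma n}\sum_i\alpha(N_i).$$
By Lemmas 1 and 4,
$$|\mathbf E[S]-\mu_n|\le CLn^{-1-\ell\gamma}D_n+2D_n/n^2=O(n^{-r}).$$
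Each summand of $S$ is at most $CLn^{\ell(1/2-\gamma)-1}$ in absolute value. The expected number of nonzero summands is at most $D_n$.

By (5), the summands are therefore $O(n^{-s'-(1-\rho)/2})$, and $\operatorname{Var}S=O(n^{-2s'})$. Bernstein's inequality gives
$$\mathbb P\{|S-\mathbf E[S]|>y\}\le2\exp\big(-c\min\{y^2n^{2s'},\ y\,n^{s'+(1-\rho)/2}\}\big).\tag{6}$$

Let $I_n\subset[-1,1]$ be a closed interval containing $0$. Let $\tilde S$ be the point of $I_n$ nearest to $S$ if $N\le m_n$, and let $\tilde S=0$ otherwise. Define $\hat M_n$ by averaging $\tilde S$ over $N$. This estimator has budget $m_n$ and values in $I_n$.

Suppose that $\mathbb P\{S\notin I_n\}$ is negligible, as (6) shows it is for $I_n=[-1,1]$. We have $|\tilde S-S|\le|S|$ and $\mathbb P\{N>m_n\}\le e^{-cn}$. By the Cauchy-Schwarz inequality, $\mathbf E|\tilde S-S|$ is negligible, so the bias is $O(n^{-r})$. By Jensen's inequality and Lemma 1, the error is at most
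$$\mathbf E|\tilde S-\mu_n|+\sqrt{\operatorname{Var}M_n}=O(n^{-s}).$$

*Converse.* Suppose that a polynomially bounded estimator meets both bounds throughout $\mathcal R_\rho$. Choose $\gamma$ with $\liminf m_n/n<\gamma<\gamma^*$. We work along the $n$ for which $m_n\le m=\lfloor\gamma n\rfloor$, and regard $\hat M_n$ as a function of $m$ observations.

The right side of (4) is now strictly reversed. Take $\ell$ slightly below $(r-\rho)/\gamma$, then $\sigma$ close to $\rho$ and $\eta>0$ small, so that
$$\sigma+\ell\gamma<r,\qquad\frac\ell{2+3\eta}>r-s+\frac{1-\sigma}2,\qquad\ell>2\eta.\tag{7}$$
The functions
$$\Phi_n(\mathbb P)=n^r|\mathbf E[\hat M_n]-\mu_n|+n^s\,\mathbf E|\hat M_n-\mu_n|$$
are $\ell^1$-continuous. By our assumption and the variance bound in Lemma 1, $\sup_n\Phi_n(\mathbb P)<\infty$ for each $\mathbb P\in\mathcal R_\rho$. Apply Lemma 2, and form $\mathbb P^u$ on symbols of $\mathcal J$ with $\varphi(y)=(1-e^{-y})/y$. For large $n$,
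$$\Phi_n(\mathbb P^u)\le C\quad\text{for all }u\in[0,\tau]^k.\tag{8}$$

*Step 1: the means of the missing mass are separated.* Put $L=\ell\log n$ and
$$\omega(d\lambda)=\eta e^{-\eta\lambda}d\lambda,\qquad \psi(\lambda)=e^{-\eta\lambda}J_0(2\sqrt{L\lambda})\qquad(\lambda>0).$$
Here $J_0$ is the Bessel function, so $|\psi|\le1$. Its standard Laplace transform gives
$$H(w):=\int e^{-w\lambda}\psi\,d\omega=\frac{\eta\,e^{-L/(w+2\eta)}}{w+2\eta},\qquad\operatorname{Re}w>-2\eta.$$
In particular, $\bar\psi=e^{-L/(2\eta)}/2$.

Let $\pi_0,\pi_1$ be the laws of $x=\lambda/m$ under $\omega,\omega_\psi$, conditioned on $x\le\tau$. The excluded event has negligible probability, and so does its union over $k$ coordinates. Up to negligible terms, (3) gives
$$\int xe^{-nzx}d\nu=\frac1{2m}\Big(H'(t)+\frac{\eta\bar\psi}{(t+\eta)^2}\Big),\qquad t=\frac{nz}m .$$
At $z=0$ this is $O(Ln^{-1-\ell/(2\eta)})=O(n^{-2})$.

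For $z\in[\varphi(k\tau),1]$ we have $t=1/\gamma+o(1)$. For large $n$ it follows that $H'(t)\ge ce^{-L/(t+2\eta)}\ge cn^{-\ell\gamma}$. Thus (2) holds with $\kappa=\ell\gamma<1$. By Lemma 3, (7) and the bias bound in (8),
$$n^r\big(\mathbf E_0[\hat M_n]-\mathbf E_1[\hat M_n]\big)\to\infty.\tag{9}$$

*Step 2: the sample laws are close.* The following procedure samples from $\mathbb P^u$, for any $u\ge0$. Run independent Poisson processes of rates $u_i$ on $[0,m]$. Let $X_j$ be the symbol of the first arrival in $(j-1,j]$. If there is no arrival, draw $X_j$ from $\mathbb P^*$. Given the total counts $N_i$ of the processes, the law of the sample does not depend on $u$.

In this step we drop the conditioning on $x\le\tau$. Under $\omega$ the counts are independent, with probabilities $f_j=\eta(1+\eta)^{-j-1}$. Under $\omega_\psi$ the probabilities are $f_j(1+\xi_j)$, where
$$\xi_j=\tfrac12(\Delta_j/f_j-\bar\psi)$$
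and $\Delta_j$ is the coefficient of $z^j$ in $H(1-z)$.

For $|z|=1+\eta$, the point $v=1-z+2\eta$ lies on the circle with diameter $[\eta,2+3\eta]$. Hence $|v|\ge\eta$ and $\operatorname{Re}(1/v)\ge1/(2+3\eta)$. Cauchy's estimate gives
$$|\Delta_j|\le(1+\eta)^{-j}e^{-L/(2+3\eta)}.$$
By (7), for some $\epsilon>0$,
$$\zeta:=\sqrt k\,\sup_j|\xi_j|=O(n^{s-r-\epsilon}).$$
In particular $\zeta\log n\to0$, because $s\le r$.

The likelihood ratio of the two joint laws of counts and sample is $\Lambda=\prod_{i\le k}(1+\xi_{N_i})$. Under $\omega$ the $\xi_{N_i}$ are independent and centered. By Hoeffding's inequality, $|\sum_i\xi_{N_i}|\le\zeta\log n$ outside an event of negligible probability. Since $\sum_i\xi_{N_i}^2\le\zeta^2$, we have $|\Lambda-1|=O(\zeta\log n)$ outside that event. Moreover, $\Lambda$ has second moment at most $e^{\zeta^2}$.

*Step 3: the means of the estimator are close.* Put $\bar\mu=\mathbf E_0[\mu_n(\mathbb P^u)]$, and integrate $(\Lambda-1)(\hat M_n-\bar\mu)$ under the first law of Step 2. Since $\hat M_n$ is polynomially bounded, the exceptional event contributes a negligible amount, by the Cauchy-Schwarz inequality. Restoring the conditioning also has a negligible effect. Therefore
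$$|\mathbf E_1[\hat M_n]-\mathbf E_0[\hat M_n]|\le C\zeta\log n\cdot\mathbf E_0|\hat M_n-\bar\mu|+\text{negligible}.$$
By the first claim of Lemma 3 and the Efron-Stein inequality, $\mu_n(\mathbb P^u)$ has standard deviation $O(\tau\sqrt k)=O(n^{-s})$. With (8), this gives $\mathbf E_0|\hat M_n-\bar\mu|=O(n^{-s})$. The difference of means is thus $o(n^{-r})$, contradicting (9). □

We first apply the theorem to estimates that are themselves probabilities. Nonnegativity turns a bias bound into an error bound.

**Corollary 1.** *Let $0<\rho<1$ and $\rho<r<1+\rho$, and put*
$$\gamma_0=\frac{r-\rho}{2r+1-3\rho}.$$
*If $\liminf m_n/n>\gamma_0$, then some $[0,1]$-valued estimator with budget $m_n$ has bias of order $n^{-r}$ for every distribution with accrual rate $\rho$. If $\liminf m_n/n<\gamma_0$, then every $[0,1]$-valued estimator with budget $m_n$ fails this bound for some distribution in $\mathcal R_\rho$.*

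*For $r=1$ we have $\gamma_0=1/3$. Above this threshold, one estimator works for all distributions whose accrual rate exists and lies in $(0,1)$.*

*Proof.* The value $\gamma_0$ is $\gamma^*$ at $s=\rho$. If $\hat M_n\ge0$ has bias of order $n^{-r}$ at $\mathbb P\in\mathcal R_\rho$, then by Lemma 1
$$\mathbf E|\hat M_n-M_n|\le\mathbf E[\hat M_n]+\mu_n=O(n^{-\rho}).$$
The converse now follows from Theorem 1.

For the forward statement, use the construction above with $s=\rho$ and $I_n=[0,1]$. We have $\mathbf E[S]=n^{-\rho+o(1)}$ and $s'>\rho$. So (6), with $y=\mathbf E[S]$, shows that $\mathbb P\{S\notin I_n\}$ is negligible.

For the last claim, choose $\gamma\in(1/3,1/2)$ and $\epsilon>0$ with $\gamma+\epsilon<\liminf m_n/n$. Since $\gamma>1/3$, we can choose $\ell_0$ with $1/\gamma<\ell_0<1/(1-2\gamma)$. Read two consecutive blocks of independent Poisson lengths, with means $\epsilon n$ and $\gamma n$.

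The number $K$ of distinct symbols in the first block is a sum of independent indicators. Its mean is of order $D_n$, and $D_n=n^{1-\rho+o(1)}$ by Lemma 1 and the estimate $\mu_n=n^{-\rho+o(1)}$. Outside a negligible event, $K$ is within a factor two of its mean.

Form $S$ from the second block with $L=\ell_0\log(K+3)$. Conditionally on any such $K$, we have $L=\ell\log n$ with $\ell=\ell_0(1-\rho)+o(1)$. This satisfies (5) with $r=1$ and a fixed $s'>\rho$, so the preceding bounds apply conditionally.

Clip $S$ to $[0,1]$, return $0$ if the blocks exceed the budget, and average over their lengths. The exceptional events add negligible bias. □

Next comes the full comparison with $G_n$ made in [1].

**Corollary 2.** *Let $0<\rho<1$. If $\liminf m_n/n>(1-\rho)/(2-\rho)$, then some estimator with budget $m_n$ and values in $[-1,1]$ has bias of order $1/n$ and concentrates around $M_n$ for every distribution with $\underline\rho\ge\rho$.*

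*If $\liminf m_n/n<(1-\rho)/(2-\rho)$, then no estimator with budget $m_n$ has both properties throughout $\mathcal R_\rho$. For polynomially bounded estimators, this remains true when only concentration above $M_n$ is required.*

*Proof.* The threshold is $\gamma^*$ at $r=1$ and $s=1/2$. Concentration above $M_n$ gives $\mathbf E(M_n-\hat M_n)_+=O(n^{-1/2})$. Together with the bias bound, this gives error of order $n^{-1/2}$, so Theorem 1 proves the last claim.

An estimator that concentrates around $M_n$ can be clipped to $[-2,2]$. Clipping preserves concentration and changes the mean negligibly. This proves the other negative claim.

For the forward statement, take $I_n=[-n^{-\rho/2},n^{-\rho/2}]$. By (6) and Lemma 1, $\mathbb P\{S\notin I_n\}$ is negligible, which gives the bias bound.

For large $n$ we have $\mu_n\in I_n$. Thus $|\tilde S-\mu_n|\le2n^{-\rho/2}$ always, and $|\tilde S-\mu_n|\le|S-\mu_n|$ when $N\le m_n$. For $y\le2n^{-\rho/2}$, the minimum in (6) is at least $y^2n/2$. Since $|\mathbf E[S]-\mu_n|=O(1/n)$ and $\mathbb P\{N>m_n\}\le e^{-cn}$, there are $a,b>0$ such that
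$$\mathbb P\{|\tilde S-\mu_n|>y\}\le ae^{-by^2n}\quad\text{for all }y>0.$$
It follows that $\mathbf E\exp(bn(\tilde S-\mu_n)^2/2)\le1+a$. By Jensen's inequality the same holds for $\hat M_n$. Markov's inequality and (1) now give concentration around $M_n$. Enlarging $a$ covers the finitely many remaining $n$. □

### C. Matching the Bias Alone

We now drop all requirements on the error and on the size of the estimates.

**Theorem 2.** *Let $0<\rho<1$ and $\rho<r<1+\rho$, and put $\kappa_*=\liminf m_n^2/(n\log n)$.*

*(i) If $\kappa_*>r-\rho$, then some estimator with budget $m_n$ has bias of order $n^{-r}$ for every distribution with $\underline\rho\ge\rho$, and uniformly over $\mathcal U_\rho$.*

*(ii) If $\kappa_*<r-\rho$, then no estimator with budget $m_n$ has bias of order $n^{-r}$ uniformly over $\mathcal U_\rho$.*

*(iii) If $\kappa_*=0$, then every estimator with budget $m_n$ fails to have bias of order $n^{-r}$ for some distribution in $\mathcal R_\rho$.*

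*Proof.* Write $m=m_n$. For (i), choose $\kappa\in(r-\rho,\kappa_*)$ and substitute $p=\sin^2(\theta/2)$. Then
$$g(p)=\cos^{2n}(\theta/2)-\cos^{2n+2}(\theta/2)=\sum_jc_j\cos j\theta,$$
where the sum is over $|j|\le n+1$. Let $Z$ be a centered Binomial$(2n+2,1/2)$ variable. The binomial theorem gives
$$c_j=\mathbb P\{Z=j\}\frac{(n+1)/2-j^2}{(n+1)(n+1/2)},\qquad\text{so}\qquad |c_j|\le\mathbb P\{Z=j\}\frac{1+j^2/n}n .$$
The function $q(p)=\sum_{|j|\le m}c_j(\cos j\theta-1)$ is a polynomial $\sum_{l=1}^mq_lp^l$. Define
$$\hat M_n=\sum_{l=1}^mq_l\mathbf 1_{X_1=\dots=X_l},\qquad\text{so that}\qquad \mathbf E[\hat M_n]=\sum_iq(p_i).$$
We have $\sum_jc_j=g(0)=0$, and $1-\cos j\theta\le2\min(1,j^2p)\le2(1+j^2/n)\min(1,np)$. Hence
$$|\mathbf E[\hat M_n]-\mu_n|\le\frac{2D_n}n\,\mathbf E\big[(1+Z^2/n)^2\mathbf 1_{|Z|>m}\big].$$
Hoeffding's inequality gives $\mathbb P\{|Z|>y\}\le2e^{-y^2/(n+1)}$. Splitting at $|Z|=\sqrt n\log n$ shows that the expectation is at most $n^{-\kappa+o(1)}$. Lemma 1 completes (i).

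For the converses, take $\varphi\equiv1$ and $B\in(0,1)$. We prove the following.

*Claim.* Suppose that, for large $n$, the bias under $\mathbb P^u$ is at most $Cn^{-r}$ whenever one coordinate of $u$ lies in $[0,B]$ and the others lie in $[0,\tau]$. Then $\kappa_*\ge B(r-\sigma)$.

If not, there are $0<\kappa<r-\sigma$ and $\epsilon\in(0,1)$ such that $m\le(1-\epsilon)W$ along a subsequence, where $W^2=\kappa Bn\log n$. Let $\omega$ be the centered Gaussian law of variance $\beta/n$, with $\beta=10/(\epsilon^2\kappa B)$, and let $\psi(\theta)=\cos W\theta$. Let $\pi_0,\pi_1$ be the laws of $x=B\sin^2(\theta/2)$ under $\omega,\omega_\psi$, conditioned on $x\le\tau$. The excluded event has negligible probability.

For $|j|\le(1-\epsilon)W$,
$$\Big|\int\psi\, e^{ij\theta}d\omega\Big|\le e^{-\beta\epsilon^2W^2/(2n)}=n^{-5}.$$
Let $q$ be a polynomial of degree at most $(1-\epsilon)W$. Then $q(B\sin^2(\theta/2))$ is a trigonometric polynomial of the same degree, with coefficients bounded by $\sup_{[0,B]}|q|$. By (3),
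$$\Big|\int q\,d\nu\Big|\le Cn^{-4}\sup_{[0,B]}|q|.\tag{10}$$

The mean of $\hat M_n$ under $\mathbb P^u$ is a polynomial of degree at most $m$ in each coordinate of $u$. When the other coordinates lie in $[0,\tau]$, the hypothesis bounds this polynomial by a constant on $[0,B]$. Changing the coordinate laws one at a time and using (10), we find
$$|\mathbf E_0[\hat M_n]-\mathbf E_1[\hat M_n]|=O(kn^{-4})=o(n^{-r}).$$

It remains to check (2). Its first part follows from (10). For the second, the function $xe^{-nx}$ is $1$-Lipschitz on $[0,\infty)$, and $x=B\theta^2/4+O(\theta^4)$. Put $A=1+\beta B/2$ and $v=\beta/(nA)$. By (3) and a Gaussian integral,
$$\begin{aligned}\int xe^{-nx}d\nu&=-\frac B8\int\theta^2e^{-nB\theta^2/4}\cos(W\theta)\,d\omega+O(n^{-2})\\&=\frac{Bv}{8\sqrt A}\,(W^2v-1)\,e^{-W^2v/2}+O(n^{-2}).\end{aligned}$$
Here $W^2v\to\infty$. Also $W^2v/2\le\kappa\log n$, because $v\le2/(nB)$. Since $\kappa<1$, the integral is at least $cn^{-1-\kappa}$.

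By Lemma 3, the two prior means of $\mu_n$ differ by at least $n^{-\sigma-\kappa+o(1)}$. As $\sigma+\kappa<r$, this contradicts the bias bound and proves the claim.

For (ii), let $\mathbb P^*$ be a point mass. For large $n$, each $\mathbb P^u$ in the claim has $F(x)\le2x+x^\sigma\le3x^\rho$. A uniform bias bound over $\mathcal U_\rho$ therefore gives $\kappa_*\ge B(r-\sigma)$. Now let $B\uparrow1$ and $\sigma\downarrow\rho$.

For (iii), suppose that the bias bound holds for each member of $\mathcal R_\rho$. Apply Lemma 2 to $\Phi_n=n^r|\mathbf E[\hat M_n]-\mu_n|$. The hypothesis of the claim then holds with $B^{1-\sigma}=\delta/2$, so $\kappa_*>0$. □

### D. Remarks

Theorem 2(iii) with $m_n=0$ contains the converse in [1, Theorem 2]. Given any $r>0$, apply it with bias exponent $\min(r,1)$ and any $\rho\in(0,\min(r,1))$. The failure thus occurs at every such accrual rate, and it persists for all budgets $o(\sqrt{n\log n})$.

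Letting $\rho\downarrow0$ in Corollary 2 gives a distribution-free statement. An estimator with bias of order $1/n$ that concentrates around $M_n$ for every distribution must have $\liminf m_n/n\ge1/2$.

Some cases remain open. We do not decide budgets exactly at a threshold, or the boundary cases $r=\rho$ and $\rho=1$. We do not give sharp thresholds for $r\ge1+\rho$. In Theorem 2 the constant $r-\rho$ is sharp for uniform guarantees, while for individual distributions only the order $\sqrt{n\log n}$ is determined. Finally, Corollary 2 does not cover estimators that concentrate only above $M_n$ and are not polynomially bounded.

## IV. CONCLUSION

We measured the advantage of the Good-Turing estimator by the number of observations that a competitor needs. At each accrual rate $\rho\in(0,1)$, bias of order $1/n$ can be reached with about $\sqrt{n\log n}$ observations if the estimates may be arbitrarily large. A fixed fraction of the sample becomes necessary once the estimates must be probabilities, or must concentrate around the missing mass.

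With concentration, the fraction is $(1-\rho)/(2-\rho)$. It vanishes as $\rho$ approaches one, where the dichotomy of [1] places the transition to trivial estimators. For estimates in $[0,1]$, the fraction is one third throughout $0<\rho<1$, and knowing the accrual rate does not lower it.
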